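# Adaptive Stochastic Approximation Without a Slope: The Cost of a Design and the Entropy of the Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous regression functions on a ball of $\mathbb R^d$ that have a single root, satisfy a boundary condition, and remain in a compact set of nondegenerate shapes when magnified at the root. One design, using no slope estimate and no knowledge of the finite-variance error law, has almost sure cost at most $2(d+h+o(1))s_n$ for all such functions. Here $e^{-s_n}$ is the distance from the root at which the mean response has size $n^{-1/2}$, and $h$ is the topological entropy of magnification. For normal errors and almost every position of the root, $2ds_n$ is an asymptotic lower bound even when the shape is known. For normal errors and a compact, invariant, uniformly Hölder family of outward-pointing shapes, a single design attains this bound throughout the family if and only if the family has entropy zero.

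## 1. Introduction and Summary

Let responses in $\mathbb R^d$ be generated by

$$y_n=M(x_n)+\varepsilon_n\qquad(n=1,2,\ldots),\tag{1.1}$$

where the levels $x_n$ lie in the ball $X=\{x\in\mathbb R^d:|x|\le\frac12\}$. The errors are i.i.d. with mean zero and a finite nonsingular covariance matrix $\Sigma$. The basic condition on the regression function is

(1.2) $M$ is continuous on $X$, its only zero $\theta$ is an interior point, and $\langle M(x),x-\theta\rangle\ge0$ on $\partial X$.

A *design* chooses each level from the earlier responses, possibly with randomization. Writing $|v|_*^2=v'\Sigma^{-1}v$, we define its *cost* as

$$C_n=\sum_{t=1}^n|M(x_t)|_*^2.\tag{1.3}$$

In units of the error variance, this is the regret in the multiperiod control problem of keeping the responses near zero [1].

Suppose that $d=1$, $\Sigma=\sigma^2$ and $M'(\theta)=\beta>0$. Lai and Robbins [9] showed that the recursion $x_{n+1}=x_n-y_n/(n\beta)$ has $\sum_1^n(x_t-\theta)^2\sim(\sigma^2/\beta^2)\log n$, that is,

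$$C_n\sim\log n\quad\text{a.s.}\tag{1.4}$$

In [10] they proved that ignorance of $\beta$ costs nothing to this order: if $M$ is continuously differentiable near $\theta$, a truncated least squares slope can be used in its place. Wei [16] obtained a multivariate theory by estimating the Jacobian.

The slope is essential to these procedures, yet it does not appear in (1.4). A response curve may have a kink at its root, be flat there, or have no limiting form at all. We ask what replaces (1.4) in such cases, and when the local form of $M$ can be learned free of charge. The answer depends on how unpredictably $M$ changes under magnification.

Let $\mathbb B$ be the closed unit ball and $\|\cdot\|$ the supremum norm. A *shape* is a continuous map $H:\mathbb B\to\mathbb R^d$ with $\|H\|=1$ that vanishes at $0$ and nowhere else. On the space $\mathcal S$ of shapes, with the uniform metric, define the continuous map

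$$ZH=H(\cdot/e)\,/\,\|H(\cdot/e)\|.$$

A *family* will mean a nonempty compact set $\mathcal K\subset\mathcal S$ with $Z\mathcal K\subset\mathcal K$. Put $d_m(H,H')=\max_{0\le j<m}\|Z^jH-Z^jH'\|$. Call a set *$(m,\delta)$-separated* if its members are at mutual $d_m$-distance at least $\delta$, and let $N(m,\delta)$ be the largest size of such a subset of $\mathcal K$. The topological entropy of $Z$ on $\mathcal K$ is

$$h(\mathcal K)=\lim_{\delta\downarrow0}\,\limsup_{m\to\infty}m^{-1}\log N(m,\delta).\tag{1.5}$$

For $M$ satisfying (1.2), let $\rho_j(M)=\max\{|M(x)|:x\in X,\ |x-\theta|\le e^{-j}\}$. In place of differentiability we assume that

(1.6) the shapes $M_j(u)=M(\theta+e^{-j}u)/\rho_j(M)$, defined for large $j$, lie in a compact subset of $\mathcal S$.

Since $ZM_j=M_{j+1}$, the limit points of $\{M_j\}$ form a family $T(M)$. We call $h(M)=h(T(M))$ the *entropy of the root*. Finally, let

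$$s_n=\min\{j\ge0:\rho_j(M)\le n^{-1/2}\}.$$

**Theorem 1.** *There is a design, depending only on $d$, with the following property. For every $M$ satisfying (1.2) and (1.6), and every error law as in (1.1), with probability 1, $C_n=O(\log n)$ and*

$$\limsup_{n\to\infty}\frac{C_n}{2s_n}\le d+h(M).\tag{1.7}$$

*Moreover, with probability 1 only $o(\log n)$ of the first $n$ levels lie outside any given neighborhood of $\theta$.*

No monotonicity or stability condition is imposed inside $X$. The next theorem identifies $2ds_n$ as the optimal cost when only the position of the root is unknown.

**Theorem 2.** *Let $H$ belong to a family, and let $M(x)=H(x-\theta)$.*

(i) *If the errors are normal, then for every design and Lebesgue almost every $\theta\in X$,*

$$\liminf_{n\to\infty}C_n/(2s_n)\ge d\quad a.s.$$

(ii) *There is a design, depending on $H$ and $\Sigma$, for which $\limsup C_n/(2s_n)\le d$ a.s. whenever (1.2) holds.*

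An exceptional set in (i) is unavoidable, since a design may guess $\theta$ exactly. For roots of power type the two theorems give an explicit law.

**Corollary 1.** *Assume (1.2), and suppose that, uniformly in $|u|=1$,*

$$M(\theta+ru)=r^\kappa L(r)\{H_0(u)+o(1)\}\qquad(r\downarrow0),$$

*where $\kappa>0$, $L$ is slowly varying, and $H_0$ is continuous and nowhere zero. Then the design of Theorem 1 has*

$$\limsup_{n\to\infty}C_n/\log n\le d/\kappa\quad a.s.$$

*For normal errors the constant is optimal in the sense of Theorem 2(i).*

Indeed, $M_j$ converges in $\mathcal S$ by the uniform convergence theorem for regularly varying functions. Hence $h(M)=0$, while $2s_n\sim\kappa^{-1}\log n$.

When $d=1$, the same design therefore attains the constant of (1.4) at a differentiable root and at a kink with two unknown positive slopes. It attains $\frac13\log n$ at a cubic root. The magnifications need not converge: for $M(\theta+u)=u(2+\sin\log|u|)$, the map $Z$ acts on $T(M)$ as a rotation of a circle, so the entropy is again zero.

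The entropy term in (1.7) cannot be removed by a better design.

**Theorem 3.** *Let the errors be normal, and let $\mathcal K$ be a family, bounded in some Hölder norm, with $h(\mathcal K)>0$. There is an $\eta>0$, depending only on $\mathcal K$ and $\Sigma$, with the following property. For every design there is an $H\in\mathcal K$ such that, with $M(x)=H(x-\theta)$,*

$$P\Big[\limsup_{n\to\infty}C_n/(2s_n)\ge d+\eta\Big]>0$$

*for a set of $\theta$ of positive Lebesgue measure.*

If $H\in\mathcal K$, then $T(M)\subset\mathcal K$. The three theorems thus yield a characterization.

**Corollary 2.** *Let the errors be normal. Let $\mathcal K$ be a family, bounded in some Hölder norm, whose members satisfy $\langle H(u),u\rangle\ge0$. A design having $C_n\sim2ds_n$ a.s., for every $H\in\mathcal K$ and almost every $\theta$, exists if and only if $h(\mathcal K)=0$. In that case the design of Theorem 1 is such a design.*

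For example, take $d=1$ and $\lambda>1$. Let $\mathcal K$ consist of the shapes whose difference quotients all lie in some interval $[b,\lambda b]$ with $b>0$. It contains the maps $u+\sum_{j\ge0}\omega_je^{-j}\varphi(e^ju)$, where $\omega_j\in\{0,1\}$ and $\varphi$ is a small smooth bump in $(1/e,1)$. On these maps $Z$ is the shift, so $h(\mathcal K)\ge\log2$. No design attains (1.4) throughout this family, however close $\lambda$ is to 1. In [10], where there is a derivative at the root, the ratio of the prior bounds is immaterial.

Roots without a positive slope have been studied mainly through the error of a terminal estimate. Yu, Banerjee and Ritov [17] obtain rates for a sequential bisection method at flat roots and jumps in one dimension. For noisy search with a prescribed tolerance, Karp and Kleinberg [7] found the order of the sample size and Gretta and Price [5] its sharp constant. These results do not determine the constant in the cumulative cost.

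Several ideas below are borrowed. The design weights hypotheses multiplicatively, as in [6, 7]. It chooses a level at which all bets cancel, which is the device of Levin [11] and of defensive forecasting [15]. The connection between stochastic approximation and feedback communication goes back to Schalkwijk and Kailath [14], and Theorem 2(i) is a coding converse in the manner of Rissanen [13]. Magnification as a dynamical system comes from fractal geometry [3]. The proof of Theorem 3 uses an argument of Bowen [2] and the link between positive entropy and combinatorial independence [4, 8, 12].

Our results concern the cost only, and give no limit distribution for $x_n$. Condition (1.6) excludes jumps and roots whose order depends on the direction. The design uses a countable mixture, and no claim is made about its computation. The exact optimal constant at positive entropy is left open.

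Section 2 relates entropy to approximation in relative error. Section 3 defines the design and proves an inequality for arbitrary initial weights. Theorems 1, 2 and 3 are proved in Sects. 4, 5 and 6.

## 2. Entropy and Approximation in Relative Error

Let $\mathcal K$ be a family. For $H\in\mathcal K$ put $\rho_j(H)=\|H(e^{-j}\,\cdot)\|$, so that

$$H(e^{-j}u)=\rho_j(H)\,Z^jH(u),\qquad \rho_{i+j}(H)=\rho_i(H)\,\rho_j(Z^iH).\tag{2.1}$$

By compactness there is an $a\in(0,1)$ such that $|H(u)|\ge a$ for all $H\in\mathcal K$ and $e^{-1}\le|u|\le1$. By equicontinuity, $\sup_H\rho_j(H)\le\frac12$ for some $j$. Hence there are $A\ge1$ and $\alpha>0$ such that, for all $H\in\mathcal K$,

$$a\rho_j(H)\le|H(u)|\le\rho_j(H)\quad\text{if }e^{-j-1}\le|u|\le e^{-j},\tag{2.2}$$

$$a^j\le\rho_{i+j}(H)/\rho_i(H)\le Ae^{-\alpha j}.\tag{2.3}$$

It follows that, for $\lambda\ge1$,

$$|H(u)|\le\lambda\rho_j(H)\ \Longrightarrow\ |u|\le(A\lambda/a)^{1/\alpha}e^{-j}.\tag{2.4}$$

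Under (1.6) the closure of $\{M_j\}$ is a family, so these estimates apply to $M$ near $\theta$. In particular,

$$s_n\asymp\log n,\qquad s_{2n}=s_n+O(1).\tag{2.5}$$

Let $R(m,\delta)$ be the least size of a subset of $\mathcal K$ that contains, for each $H\in\mathcal K$, a shape $D$ with

$$|D(u)-H(u)|\le\delta|H(u)|\qquad(e^{-m}\le|u|\le1).\tag{2.6}$$

This number is finite by compactness.

**Lemma 1.** *For every $\delta>0$, $\ \limsup_m m^{-1}\log R(m,\delta)\le h(\mathcal K)$.*

*Proof.* Assume that $h=h(\mathcal K)<\infty$, and fix $\tau\in(0,1)$ and an integer $L\ge1$. Cover $\mathcal K$ by at most $e^{(h+o(1))m}$ sets of $d_m$-diameter at most $\tau/L$. Subdivide them according to the integers

$$\lfloor\tau^{-1}\log\rho_{iL}(H)\rfloor,\qquad1\le i\le m/L.$$

By (2.3), each integer has at most $KL/\tau$ possible values given its predecessor. Here and below in this proof, $K$ depends only on $a$.

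Let $D$ and $H$ lie in the same piece. For $j<m$, the numbers $\rho_1(Z^jD)$ and $\rho_1(Z^jH)$ are at least $a$ and differ by at most $\tau/L$. Therefore (2.1) gives

$$|\log\rho_j(D)-\log\rho_j(H)|\le\tau(1+a^{-1})\qquad(j\le m).$$

By (2.1) and (2.2), (2.6) holds with $K\tau$ in place of $\delta$. For small $\tau$ the upper limit in question is thus at most $h+L^{-1}\log(KL/\tau)$. Let $L\to\infty$. ∎

## 3. A Design Without Slope Estimates

Let $\mathcal F$ be a countable list of continuous maps $f:X\to\mathbb R^d$ such that

$$\|f\|\le1,\qquad\langle f(x),x\rangle\ge0\ \text{ on }\partial X.\tag{3.1}$$

Give them positive weights $\pi(f)$ with sum at most 1. One may regard $f$ as a gambler who stakes $f(x)$ on the response at level $x$. If the levels are chosen so that the stakes cancel, the total capital hardly grows. A gambler whose stakes resemble $\Sigma^{-1}M$ gains about $\frac12|M(x)|_*^2$ in log-capital at each step, and this limits the cost.

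To accommodate errors with only a second moment, we truncate the returns and charge a small fee. Put

$$g(z)=1+\{(-\tfrac12)\vee(z\wedge\tfrac12)\},\qquad\Lambda_t=\log\log(t+2).$$

Start from $w_0=\pi$ and write $W_t=\sum_fw_t(f)$. At stage $t$ define

$$\delta_t=\frac{\max_{0\le s<t}\log^+W_s}{\{\log(t+1)\}^{1/2}},\qquad\phi_t(v)=(\delta_t+\Lambda_t|v|)\,|v|^2.$$

Let $x_t$ be the lexicographically least solution in $X$ of

$$\sum_fw_{t-1}(f)\,e^{-\phi_t(f(x))}f(x)=0.\tag{3.2}$$

After observing $y_t$, set

$$w_t(f)=w_{t-1}(f)\,e^{-\phi_t(f(x_t))}\,g(\langle f(x_t),y_t\rangle).\tag{3.3}$$

Since $W_t\le\frac32W_{t-1}$, the series in (3.2) converges uniformly. Its sum is continuous and has nonnegative inner product with $x$ on $\partial X$, so it has a zero by Brouwer's theorem.

For $\eta>0$ write

$$\Gamma_\eta(v,\mu)=\langle v,\mu\rangle-\tfrac12v'\Sigma v-\tfrac12\langle v,\mu\rangle^2-\eta|v|^2.$$

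**Theorem 4.** *Let $M$ be any bounded Borel function, and use the design (3.2)–(3.3). Let $f_n\in\mathcal F$ be nonrandom with $\Lambda_n\|f_n\|\to0$, and let $\eta>0$. With probability 1, for all large $n$ of the form $2^k$,*

$$\sum_{t=1}^n\Gamma_\eta(f_n(x_t),M(x_t))\le\log\frac1{\pi(f_n)}+(\log n)^{1/2}.\tag{3.4}$$

We first control the total capital. Let $E_{t-1}$ denote expectation given the first $t-1$ responses. Put $Y=\|M\|+|\varepsilon_1|$ and $\psi(\lambda)=E\{Y^2(1\wedge\lambda Y)\}$. The function $\psi$ is bounded and nondecreasing, and $\psi(0+)=0$. If $v$ is determined by the past and $z=\langle v,y_t\rangle$, then

$$E_{t-1}\{z^2(1\wedge|z|)\}\le|v|^2\psi(|v|).\tag{3.5}$$

**Lemma 2.** *With probability 1, $\delta_t\to0$, and hence $\log^+W_n=o((\log n)^{1/2})$.*

*Proof.* Fix $\eta>0$. There is a $t_0$ such that $4\psi(\lambda)\le\eta+\Lambda_t\lambda$ for all $\lambda\ge0$ and $t\ge t_0$. Apply the inequality

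$$g(z)\le1+z+4z^2(1\wedge|z|)$$

in (3.3) and sum over $f$. The linear terms cancel by (3.2). If $t\ge t_0$ and $\delta_t\ge\eta$, then (3.5) gives

$$E_{t-1}W_t\le\sum_fw_{t-1}(f)e^{-\phi_t(f(x_t))}\{1+\phi_t(f(x_t))\}\le W_{t-1}.$$

Let $b_n=\exp[\eta\{\log(n+1)\}^{1/2}]$, with $n$ so large that $b_n>(3/2)^{t_0}$. Let $\tau$ be the first $t$ with $W_t\ge b_n$. On $\{\tau\le n\}$ we have $\tau>t_0$, $W_\tau\le\frac32b_n$, and $\delta_t\ge\eta$ for $\tau<t\le n$. The maximal inequality for nonnegative supermartingales yields

$$P\big[\max_{t\le n}W_t\ge b_n^2\big]\le3/(2b_n).$$

These bounds are summable along $n=2^k$. Thus $\limsup\delta_t\le2\eta$ a.s., and $\eta$ is arbitrary. ∎

*Proof of Theorem 4.* Let $n=2^k$, $v_t=f_n(x_t)$ and $\xi_t=\log g(\langle v_t,y_t\rangle)$. Write $K$ for constants independent of $n$, $t$ and $\eta$. We have

$$|\log g(z)|\le1\wedge2|z|,\qquad|\log g(z)-z+\tfrac12z^2|\le Kz^2(1\wedge|z|).$$

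Since $\|f_n\|\to0$, (3.5) shows that for large $n$

$$E_{t-1}\xi_t\ge\Gamma_{\eta/3}(v_t,M(x_t)).\tag{3.6}$$

For $0<\lambda\le1$, the inequality $e^{-x}\le1-x+x^2$ on $[-1,1]$ gives

$$E_{t-1}e^{-\lambda\xi_t}\le\exp\{-\lambda E_{t-1}\xi_t+K\lambda^2|v_t|^2\}.$$

Fix $\lambda$ with $K\lambda\le\eta/3$ and apply Markov's inequality to the resulting supermartingale. With probability at least $1-k^{-2}$,

$$\sum_1^n\xi_t\ge\sum_1^nE_{t-1}\xi_t-\frac\eta3\sum_1^n|v_t|^2-\frac2\lambda\log k.\tag{3.7}$$

Hence (3.7) holds a.s. for all large $k$. By Lemma 2 and the condition $\Lambda_n\|f_n\|\to0$,

$$\sum_1^n\phi_t(v_t)\le\frac\eta3\sum_1^n|v_t|^2+O(1)\quad\text{a.s.}\tag{3.8}$$

Finally,

$$\log\pi(f_n)+\sum_1^n\xi_t-\sum_1^n\phi_t(v_t)=\log w_n(f_n)\le\log W_n.$$

Combining this with (3.6)–(3.8) and Lemma 2 proves (3.4). ∎

## 4. Choice of the Weights and Proof of Theorem 1

Let $\mathcal P$ be the set of polynomial maps of $\mathbb R^d$ into itself with rational coefficients, and let $\zeta(s)=0\vee(s\wedge1)$. The list $\mathcal F$ has maps of two kinds.

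A map of the first kind is

$$f(x)=2^{-k}\,\zeta(|x-z|/r-1)\,P(x),\tag{4.1}$$

where $P\in\mathcal P$, the point $z$ and the number $r>0$ are rational, and $k\ge0$ is an integer. Its weight is $\pi_0(P,z,r)(k+1)^{-2}$.

For the second kind, a *dictionary* is a triple $\Delta=(m,\delta,\mathcal D)$. Here $m\ge2$ is an integer, $\delta\in(0,1)$ is rational, and $\mathcal D$ is a nonempty finite subset of $\mathcal P\times\{0,1,\ldots\}$. Given $m$, define

$$\chi_i(u)=\zeta(-\log|u|-im)-\zeta(-\log|u|-(i+1)m),\qquad\chi_i(0)=0.$$

This function is nonnegative and is supported in $e^{-(i+1)m-1}\le|u|\le e^{-im}$. Choose integers $0\le p<q$ and $k\ge0$, a point $z\in\mathbb B\cap q^{-1}e^{-qm}\mathbb Z^d$, and entries $(P_i,k_i)\in\mathcal D$ for $p\le i<q$. The corresponding map is

$$f(x)=\sum_{i=p}^{q-1}\chi_i(x-z)\,(1+\delta)^{-(k+k_p+\cdots+k_{i-1})}\,P_i(e^{im}(x-z)),\tag{4.2}$$

and its weight is

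$$\pi_0(\Delta)\,q^{-3}(k+1)^{-2}(3qe^{qm})^{-d}\,|\mathcal D|^{-q}.\tag{4.3}$$

Take the countably many numbers $\pi_0(\cdot)$ positive, with a sum so small that the total weight is at most 1. Discard all maps that violate (3.1). This defines the design of Theorem 1.

In the next lemma $R(m,\delta)$ refers to the family $T(M)$.

**Lemma 3.** *Assume (1.2) and (1.6), and fix a rational $\delta\in(0,1)$. For every $m\ge2$ there are an integer $p_0$ and a dictionary $(m,\delta,\mathcal D)$ with*

$$|\mathcal D|\le Km\,R(m+1,\delta),\tag{4.4}$$

*where $K$ does not depend on $m$, such that the following holds. If $q>p\ge p_0$ and $\lambda=(1+\delta)^{-l}$ with $l\in\{0,1,\ldots\}$, then some $f\in\mathcal F$ satisfies*

$$|\Sigma f(x)-\lambda\chi(x)M(x)|\le8\delta\lambda\chi(x)|M(x)|\qquad(x\in X),\tag{4.5}$$

$$\log(1/\pi(f))\le q(dm+\log|\mathcal D|)+O(\log(q+l+1)).\tag{4.6}$$

*Here $0\le\chi\le1$, $\chi=1$ for $e^{-(q-1)m}\le|x-\theta|\le e^{-(p+1)m}$, and $\chi=0$ for $|x-\theta|\ge e^{-(p-1)m}$.*

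*Proof.* The distance from $M_j$ to $T(M)$ tends to zero, and the $|M_j|$ are uniformly bounded below on $e^{-m-1}\le|u|\le1$. Take the shapes $D$ that define $R(m+1,\delta)$, and approximate each $\Sigma^{-1}D$ closely by a member of $\mathcal P$. For every large $i$, one of these polynomials, say $P_i$, satisfies

$$|\Sigma P_i-M_{im}|\le3\delta|M_{im}|\quad\text{on }e^{-m-1}\le|u|\le1.$$

Let $n_i$ be the largest integer with $(1+\delta)^{-n_i}\ge\rho_{im}(M)$, and put $k_i=n_{i+1}-n_i$. By (2.3), the $k_i$ take at most $Km$ nonnegative values for large $i$. The pairs $(P_i,k_i)$ therefore form a set $\mathcal D$ satisfying (4.4). On the support of $\chi_i$,

$$|(1+\delta)^{-n_i}\Sigma P_i(e^{im}u)-M(\theta+u)|\le7\delta|M(\theta+u)|.\tag{4.7}$$

Use these entries in (4.2), with $k=l+n_p$ and with $z$ a lattice point nearest to $\theta$. Put $\chi(x)=\sum_{i=p}^{q-1}\chi_i(x-z)$. Where $\chi(x)>0$, the vector $u=x-z$ satisfies $|z-\theta|\le e\sqrt d\,|u|/q$. For large $p_0$, equicontinuity of $\{M_j\}$, (2.2) and (2.3) then give

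$$|M(\theta+u)-M(x)|\le\tfrac18\delta|M(x)|.$$

Together with (4.7) this proves (4.5). For large $p_0$, the function $\chi$ has the stated properties, $\|f\|\le1$, and $f$ vanishes on $\partial X$. Thus $f\in\mathcal F$. Since $n_p=O(q)$, (4.6) follows from (4.3). ∎

*Proof of Theorem 1.* Fix $\delta$ and $m$ as in Lemma 3, and enlarge $p_0$ so that $|M|^2\le\delta$ wherever $\chi>0$. Substituting (4.5) in the definition of $\Gamma_\delta$ and using $0\le\lambda\chi\le1$, we find

$$\Gamma_\delta(f(x),M(x))\ge(\tfrac12-K_1\delta)\,\lambda\chi(x)\,|M(x)|_*^2,\tag{4.8}$$

where $K_1$ depends only on $\Sigma$. Take $\delta$ so small that $K_1\delta<\frac14$. Let $n\to\infty$ through powers of two, and put

$$p_n=\lceil(\log n)^{1/2}\rceil,\qquad r_0=e^{-(p_0+1)m},\qquad r_n=e^{-(p_n+1)m}.$$

We divide the levels into four groups. All bounds below hold a.s.

(a) *Levels with $|x-\theta|\ge r_0$.* For $x\ne\theta$ let $G(x)=\frac13\{M(x)/|M(x)|+2x\}$. The number $1+\langle2x,M(x)/|M(x)|\rangle$ is positive. In the interior this follows from $|2x|<1$. On the boundary, (1.2) prevents $M(x)$ from being a negative multiple of $x$. Hence $\langle G,M\rangle>0$ for $x\neq\theta$, and $\langle G(x),x\rangle>0$ on $\partial X$.

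Choose $P\in\mathcal P$ so close to $G$ on $X\cap\{|x-\theta|\ge r_0/4\}$ that these strict inequalities persist there and $|P|\le1$ there. Choose the cutoff in (4.1) to vanish for $|x-\theta|\le r_0/4$ and to equal 1 for $|x-\theta|\ge r_0$. Let $f_n$ be the resulting map with $2^{-k}\asymp\Lambda_n^{-2}$. For large $n$, $\Gamma_\delta(f_n,M)$ is nonnegative on $X$ and is at least a positive multiple of $\Lambda_n^{-2}$ in the present region. By Theorem 4, the number of levels in this region is

$$O(\Lambda_n^2(\log n)^{1/2})=o(\log n).\tag{4.9}$$

Their cost has the same bound. This argument applies to any $r_0>0$, which proves the last assertion of the theorem.

(b) *Levels with $r_n\le|x-\theta|<r_0$.* Apply Lemma 3 with $p=p_0$, $q=p_n+2$ and $\lambda\asymp\Lambda_n^{-2}$. By (3.4), (4.6) and (4.8), their cost is again bounded by (4.9).

(c) *Levels with $e^{-s_n}\le|x-\theta|<r_n$.* Apply Lemma 3 with $p=p_n$, $q=\lceil s_n/m\rceil+1$ and $\lambda=1$. By (2.3), $\|f_n\|$ is exponentially small in $p_n$, so Theorem 4 applies. The cost of these levels is at most

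$$(\tfrac12-K_1\delta)^{-1}(d+m^{-1}\log|\mathcal D|)\,s_n+o(\log n).$$

(d) *Levels with $|x-\theta|<e^{-s_n}$.* Here $|M|^2\le1/n$, so the total cost is $O(1)$.

Add the four bounds. Since $C_n$ is nondecreasing, (2.5) extends the result from powers of two to all $n$:

$$\limsup_{n\to\infty}\frac{C_n}{2s_n}\le\frac{d+m^{-1}\log|\mathcal D|}{1-2K_1\delta}\quad\text{a.s.}$$

The right side is finite, so $C_n=O(\log n)$. Let $m\to\infty$, using (4.4) and Lemma 1, and then let $\delta\downarrow0$. This proves (1.7). ∎

## 5. The Cost for a Known Shape and Proof of Theorem 2

By the *data* we mean the first $n$ responses together with any randomization used by the design. Both lower bounds rest on the following change of measure.

**Lemma 4.** *Let the errors be normal, and let the regression function depend on a random parameter $\xi$ with law $\nu$. Let $G$ be an event determined by $\xi$ and the data. Suppose that for each value of the data, the corresponding section of $G$ has $\nu$-measure at most $\gamma$. Then, for $b,c>0$,*

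$$P[G,\ C_n\le2c]\le\gamma e^{c+b}+e^{-b^2/(4c)}.$$

*Proof.* Let $Q$ be the law of the data when the regression function is identically zero. Given $\xi$, the likelihood ratio with respect to $Q$ is $\exp(\frac12C_n+U_n)$, where

$$U_n=\sum_1^nM(x_t)'\Sigma^{-1}\varepsilon_t.$$

The part of $G$ on which this ratio is at most $e^{c+b}$ has probability at most $\gamma e^{c+b}$, by Fubini's theorem. Also, $\exp(\lambda U_n-\frac12\lambda^2C_n)$ has mean one. Taking $\lambda=b/(2c)$ gives $P[U_n>b,\ C_n\le2c]\le e^{-b^2/(4c)}$. ∎

For $M=H(\cdot-\theta)$ with $\theta$ interior, $s_n$ eventually equals $s_n(H)=\min\{j:\rho_j(H)\le n^{-1/2}\}$. We use the latter from now on.

If $C_n\le2(d+1)s_n$, then $|M(x_t)|_*^2\le4(d+1)s_n/n$ for at least half of the $t\le n$. For large $n$ we have $n^{-1/2}\le\rho_{s_n}(H)/a$. By (2.4), there is thus a constant $K$, depending only on the family and $\Sigma$, such that for large $n$

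(5.1) $\ C_n\le2(d+1)s_n$ implies that at least half of $x_1,\ldots,x_n$ lie within $s_n^Ke^{-s_n}$ of $\theta$.

On the other hand, for any points $x_1,\ldots,x_n$, integration of $\sum_t1\{|x_t-\theta|\le r\}$ over $\theta$ shows that

$$\operatorname{vol}\{\theta:\ |x_t-\theta|\le r\text{ for at least half of the }t\le n\}\le2r^d\operatorname{vol}\mathbb B.\tag{5.2}$$

*Proof of Theorem 2.* (i) Let $\theta$ be uniform on $X$, and let $0<\eta<d/2$. Apply Lemma 4 to the event in the conclusion of (5.1), with $c=(d-2\eta)s_n$ and $b=\eta s_n$. By (5.2),

$$P[C_n\le2(d-2\eta)s_n]\le O(s_n^{dK}e^{-\eta s_n})+e^{-\eta^2s_n/(4d)}.$$

By (2.5) this is summable along $n=2^k$. The Borel–Cantelli lemma, monotonicity of $C_n$ and (2.5) give $\liminf C_n/(2s_n)\ge d-2\eta$ a.s. Let $\eta\downarrow0$ and apply Fubini's theorem.

(ii) Replace the maps (4.2) by

$$f(x)=(1+\delta)^{-k}\sum_{i=p}^{q-1}\chi_i(x-z)\,\Sigma^{-1}H(x-z).$$

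No dictionary entries now have to be specified, so we may use the weights (4.3) with $\Delta=(m,\delta)$ and $|\mathcal D|=1$. The last part of the proof of Lemma 3 gives (4.5) and (4.6) with $|\mathcal D|=1$. The proof of Theorem 1 then yields the assertion. ∎

## 6. Necessity of Zero Entropy and Proof of Theorem 3

Positive entropy provides a set of scales, of positive density, at each of which the shape carries a freely chosen sign. A design that does not know $\theta$ cannot avoid sampling the places where these signs are visible. It therefore learns more than the position of the root, and Lemma 4 charges it for the excess.

We need two deterministic lemmas. The first is Bowen's argument [2] for the countable stability of entropy.

**Lemma 5.** *If $h(\mathcal K)>0$, there are $\gamma,\delta>0$ with the following property. Whenever $\mathcal K=\bigcup_{l\ge1}\mathcal K_l$, some $\mathcal K_l$ contains, for every large $m$, an $(m,\delta)$-separated set of size at least $e^{\gamma m}$.*

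*Proof.* Choose $\gamma,\delta$ with $\limsup m^{-1}\log N(m,2\delta)>2\gamma$. If the assertion fails, there are integers $m_l$ with $\sum e^{-\gamma m_l}\le\frac12$ such that $\mathcal K_l$ is covered by at most $e^{\gamma m_l}$ open $d_{m_l}$-balls of radius $\delta$. Call $m_l$ the length of these balls. Extract a finite subcover $B_i$ of $\mathcal K$, with lengths $n_i$. Then $\sum e^{-2\gamma n_i}\le\frac12$.

Assign to each $H$ an itinerary $H\in B_{i_1}$, $Z^{n_{i_1}}H\in B_{i_2},\ldots$, stopping when the total length first reaches $m$. The sum of $\exp(-2\gamma\cdot\text{total length})$ over all itineraries is at most $\sum_{k\ge1}2^{-k}=1$. Their number is therefore at most $\exp\{2\gamma(m+\max n_i)\}$. Shapes with the same itinerary are at $d_m$-distance less than $2\delta$. This contradicts the choice of $\gamma$. ∎

We also use the theorem of Mendelson and Vershynin ([12], Theorem 1), in the following form. Let $I$ be finite, and give $[-1,1]^I$ the $L^2$ metric of the uniform probability on $I$. There are absolute constants $c_*,K_*>0$ such that, if $V\subset[-1,1]^I$ is $t$-separated with $0<t<1$, then some $I'\subset I$ with

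$$|I'|\ge\log|V|\,/\,\{K_*\log(2/t)\}$$

is *shattered*. This means that there are numbers $b_i$ such that, for every $\omega\in\{-1,1\}^{I'}$, some $v\in V$ has $\omega_i(v_i-b_i)\ge c_*t$ for all $i\in I'$.

**Lemma 6.** *Given a family $\mathcal K$ and $\gamma,\delta>0$, there is a $c>0$ such that the following holds for large $m$. Every $(m,\delta)$-separated subset of $\mathcal K$ of size at least $e^{\gamma m}$ contains a shape $H_*$ and shapes $H_\omega$, $\omega\in\{-1,1\}^J$, where $J$ is a set of at least $cm$ integers in $[cm,m)$. With $\rho_j=\rho_j(H_*)$, these satisfy*

$$c\le\rho_j(H_\omega)/\rho_j\le1/c\qquad(0\le j\le m).\tag{6.1}$$

*Moreover, there are a coordinate $i$, a ball $U\subset\mathbb B$ of radius $c$, and numbers $\ell_j$ such that*

$$c\rho_j\le\omega_j\{H_\omega^{(i)}(e^{-j}u)-\ell_j\}\le\rho_j/c\qquad(u\in U,\ j\in J).\tag{6.2}$$

*Proof.* Classify the given shapes by the integers $\lfloor\log\rho_{kL}(H)\rfloor$, $1\le k\le m/L$. By (2.3) there are at most $(KL)^{m/L}$ classes, which is at most $e^{\gamma m/2}$ for a large fixed $L$. Take a class $\mathcal A$ of size at least $e^{\gamma m/2}$ and any $H_*\in\mathcal A$. For some constant $A_1$,

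$$A_1^{-1}\le\rho_j(H)/\rho_j\le A_1\qquad(H\in\mathcal A,\ j\le m).$$

The maps $H(e^{-j}\cdot)/(A_1\rho_j)$, for $H\in\mathcal A$ and $j<m$, are bounded by 1 and equicontinuous. In any normed space,

$$\big\|F/\|F\|-F'/\|F'\|\big\|\le2\|F-F'\|/\|F\|.$$

Hence, for two distinct members of $\mathcal A$, these maps differ by at least $\delta/(2A_1^2)$ for some $j<m$. Evaluate their coordinates on a fixed, sufficiently dense finite subset of the open unit ball. This turns $\mathcal A$ into a set $V\subset[-1,1]^{Dm}$ that is $\tau$-separated in the maximum norm. Neither $D$ nor $\tau>0$ depends on $m$.

Consider the members $v\in V$ within $L^2$-distance $t$ of a given $v_0\in V$. Round each coordinate of $v-v_0$ to the nearest multiple of $\tau/2$. Distinct $v$ give distinct results. Each result has at most $16t^2Dm/\tau^2$ nonzero coordinates, and each coordinate has boundedly many possible values. For a small fixed $t$, there are thus at most $e^{\gamma m/4}$ such $v$. Consequently $V$ has a subset of size at least $e^{\gamma m/4}$ that is $t$-separated in $L^2$.

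The theorem of [12] gives a shattered set whose size is a fixed positive multiple of $m$ or more. At least a fraction $1/D$ of its elements share one evaluation point and one coordinate $i$. Let $J$ be the upper half of the corresponding scales. By equicontinuity, the shattering inequalities extend, with half the margin, to a ball of fixed radius about that point. The upper bound in (6.2) holds because $\ell_j$ lies between attained values, which are at most $A_1\rho_j$ in modulus. ∎

*Proof of Theorem 3.* Let $0<\eta\le\frac14$, and suppose that some design violates the conclusion. Below, $c,K$ and their subscripted versions are positive constants depending only on $\mathcal K$ and $\Sigma$. In particular they do not depend on $\eta$ or on the design.

Let $P_H$ be the law for shape $H$ when $\theta$ is uniform on $X$. By assumption the sets

$$\mathcal K_l=\{H\in\mathcal K:\ P_H[C_n>2(d+\eta)s_n(H)]\le\eta\ \text{ for all }n\ge l\}$$

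cover $\mathcal K$. By Lemmas 5 and 6, one of them contains shapes $H_\omega$ as in Lemma 6 for every large $m$. Put

$$N_j=\lceil\rho_j^{-2}\rceil,\qquad n=N_m.$$

Then $1\le N_j\rho_j^2\le2$. By (6.1) and (2.3), $s_n(H_\omega)=m+O(1)$ uniformly in $\omega$.

Let $\omega$ and $\theta$ be independent and uniform, and let $M=H_\omega(\cdot-\theta)$. For large $m$, the event

$$\Omega_0=\{C_n\le2(d+2\eta)m\}$$

has probability at least $1-\eta$. On this event $\sum_1^n|M(x_t)|^2\le Km$.

*Step 1: at a typical scale the design is near the root.* Independently of everything else, choose $j$ uniformly from $J$, and then $t$ uniformly from the integers in $(N_j/2,N_j]$. By (2.3), each integer belongs to boundedly many of these intervals. On $\Omega_0$, the average of $|M(x_t)|^2/\rho_j^2$ over $(j,t)$ is therefore at most $K$. By Markov's inequality, (6.1) and (2.4),

$$|x_t-\theta|\le K_0e^{-j}\tag{6.3}$$

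with conditional probability at least $\frac34$ given $\Omega_0$.

To measure the effect of moving the root, put

$$D_j=\sum_{s=1}^{N_j}\ \sup_{\theta'}|H_\omega(x_s-\theta)-H_\omega(x_s-\theta')|^2,$$

where $\theta'$ ranges over the points of $X$ within $(K_0+1)e^{-j}$ of $\theta$. Write $u=x_s-\theta$ and $u'=x_s-\theta'$. If $|u|\le(K_0+1)e^{-j}$, the summand is at most $K\rho_j^2$, by (2.3) and (6.1).

Otherwise $|u'|\le2|u|$. Let $k\ge0$ be the largest integer with $|u|\vee|u'|\le e^{-k}$. Apply the Hölder bound, of exponent $\alpha_1$ say, to $Z^kH_\omega\in\mathcal K$. With (2.1)–(2.3) it gives

$$|H_\omega(u)-H_\omega(u')|\le K|M(x_s)|\,(e^{-j}/|u|)^{\alpha_1}.$$

For fixed $s$, the squares of these bounds have sum at most $K|M(x_s)|^2$ over the scales with $e^{-j}<|u|$. Hence, on $\Omega_0$,

$$\sum_{j\in J}D_j\le Km+K\sum_1^n|M(x_s)|^2\le Km.$$

Another application of Markov's inequality gives a constant $K_2$ such that (6.3) and $D_j\le K_2$ hold together with probability at least $\frac12P(\Omega_0)\ge\frac38$.

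*Step 2: the design samples the sets $\theta+e^{-j}U$.* Cover the ball of radius $K_0$ by boundedly many translates $U+v$ with $|v|\le K_0+1$. For such a $v$ write $\theta'=\theta+e^{-j}v$. Since $j\ge cm$, we have $P[\theta'\notin X]\to0$. By Step 1, for large $m$ there is a nonrandom $v$ for which

$$F=\{\theta'\in X,\ \ x_t-\theta'\in e^{-j}U,\ \ D_j\le K_2\}$$

has probability at least $c$.

Fix $(\omega,\theta,j,t)$ with $\theta'\in X$, so that $F$ becomes a set of data up to time $N_j$. Let $P_\theta$ and $P_{\theta'}$ be the laws of these data for shape $H_\omega$ and the two roots. Put

$$\Delta_s=H_\omega(x_s-\theta)-H_\omega(x_s-\theta'),\qquad V=\sum_1^{N_j}|\Delta_s|_*^2.$$

Under $P_\theta$, the likelihood ratio $L=dP_\theta/dP_{\theta'}$ equals

$$e^V\exp\Big(\sum_1^{N_j}\Delta_s'\Sigma^{-1}\varepsilon_s-\tfrac12V\Big).$$

The second factor has mean one, and $V\le K$ on $F$. By the Schwarz inequality,

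$$P_\theta(F)^2\le E_\theta(1_FL)\,E_\theta(1_F/L)\le e^KP_{\theta'}[x_t-\theta'\in e^{-j}U].$$

Average over $(\omega,\theta,j,t)$. Jensen's inequality and translation invariance of Lebesgue measure give

$$P[x_t-\theta\in e^{-j}U]\ge c.\tag{6.4}$$

*Step 3: the responses are correlated with the signs.* From now on $j$ and $t$ are ordinary indices. For $j\in J$ define

$$S_j=\rho_j\sum_{t=1}^{N_j}1\{x_t-\theta\in e^{-j}U\}\,(y_t^{(i)}-\ell_j).$$

This is a function of $\theta$ and the data alone. Given $(\omega,\theta)$, the contribution of the errors has mean zero and bounded variance. By (6.2) and (6.4),

$$E\sum_{j\in J}\omega_jS_j\ge2c_1m,\qquad ES_j^2\le K.$$

In particular $E(\sum\omega_jS_j)^2\le Km^2$, so the Schwarz inequality gives $P[\sum\omega_jS_j\ge c_1m]\ge2c_2$. By Markov's inequality there is a constant $K_3$ such that

$$G_1=\Big\{\sum_{j\in J}\omega_jS_j\ge c_1m,\ \ \sum_{j\in J}S_j^2\le K_3m\Big\}$$

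has probability at least $c_2$. On the other hand, fix $\theta$ and the data. By Hoeffding's inequality, the proportion of sign vectors $\omega$ for which $G_1$ holds is at most $e^{-c_3m}$, where $c_3=c_1^2/(2K_3)$.

*Step 4: the cost of this information.* Let $G_0$ be the event that at least half of $x_1,\ldots,x_n$ lie within $m^Ke^{-m}$ of $\theta$. By (5.1), $\Omega_0\subset G_0$ for a suitable $K$ and large $m$. By (5.2) and Step 3, for each value of the data the section of $G_0\cap G_1$ in $(\omega,\theta)$ has prior probability $O(m^{dK}e^{-(d+c_3)m})$. Lemma 4, with $b=\eta m$, now gives

$$c_2-\eta\le P(G_0\cap G_1\cap\Omega_0)\le O(m^{dK}e^{(3\eta-c_3)m})+e^{-\eta^2m/(4d+2)}.$$

If $\eta<\min(c_2,c_3/3,1/4)$, the left side is positive while the right side tends to zero as $m\to\infty$. This contradiction proves the theorem. ∎
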